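# Unbiased Gradient Estimation for Stationary Means of Markov Chains at the Cost of the Pivotal Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the gradient of the stationary mean of a bounded function of a parameterized Markov chain, using a score oracle and a simulator that can be rerun with chosen random inputs. We assume the usual likelihood ratio formula, bounded fourth moments of the scores, and geometric meeting times under common inputs. Let $L$ be a horizon by which coupled chains have met with high probability, and let $K$ be the expected number of transitions that are pivotal for the output of a run of length $L$.

We construct an unbiased estimator that uses $O((K+1)\log L)$ runs on average. Up to a small remainder, its variance is at most $2\lambda K$ whenever $\lambda$ bounds the largest eigenvalue of the empirical Fisher matrix of a run. Its work-variance product, of order $\lambda K^2L\log L$, is minimax optimal among unbiased simulation estimators for $3\le K\le L^{1/2-\epsilon}$ and large $L$.

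A second estimator treats sums of many components, each having few pivotal transitions with high probability. For local single-site dynamics on $n$ sites of the square lattice, with bounded local scores and horizon $n\,\mathrm{polylog}\,n$, its work-variance product for a spatial average is polylogarithmic in $n$.

## 1 Introduction

Let $X$ be a Markov chain whose kernel $P(\theta)$, $\theta\in\Theta\subseteq\mathbb R^d$, has a unique invariant law $\pi(\theta)$, and put $\gamma(\theta)=\pi(\theta)f$. We seek unbiased estimators of $\nabla\gamma(\theta_0)$ when the kernel is a black box, such as a neural network. The inefficiency of an estimator is its expected work times its variance [2].

Existing estimators for discrete dynamics mostly follow two designs.

*Likelihood ratio estimators* multiply the output by a sum of scores [6, 7]. Wang and Rhee [1] combined this design with couplings and an $L$-skeleton chain, and obtained an unbiased steady-state estimator from a density oracle. All $L$ scores contribute to its variance, including those of transitions that had no effect on the output.

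*Phantom estimators* alter one transition and simulate the consequences [8]; see also [9, 10]. An irrelevant transition then contributes nothing, but each transition needs its own simulation. This cost can be reduced by discarding phantoms at random [11], or by exploiting the known structure of a program or lattice [12, 13].

We show that a black-box estimator can confine its attention to the relevant transitions without examining them one at a time. Call a transition *pivotal* if resampling its random input changes the output. Under Assumptions 1 and 2 below, we prove three results.

- **Arbitrary bounded outputs (Theorem 3).** Pivotal transitions can be sampled with exactly the right intensity using $O((K+1)\log L)$ runs on average, where $K$ is their expected number. Neither monotonicity nor knowledge of $K$ is needed.
- **Sums of many components (Theorem 4).** Suppose that, with high probability, each component has at most $\Delta$ pivotal transitions. Then $\Delta$ times a polylogarithmic number of runs attain the variance of all $L$ phantoms together, up to a small remainder. This covers the Ising control problem of [1] at high temperature (Corollary 7).
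- **Optimality (Theorem 5).** The minimax work-variance product has order $\lambda K^2L\log L$ for $3\le K\le L^{1/2-\epsilon}$ and large $L$, and order $\lambda L^2$ for $K\ge\sqrt L/10$. Summing the scores is optimal in the second regime. In the first, it is polynomially worse in examples (Section 5.1).

We ask more of the model than [1] in two respects: $f$ is bounded, and the coupling is by common random numbers.

Several ingredients have earlier sources. The bias of a finite horizon is removed as in [3, 4]. Chakrabarty and Seshadhri [14] find influential edges of a Boolean function by bisecting random walks of dyadic lengths, and bound from below the chance of finding an edge whose endpoints are stable. Related samplers for monotone functions appear in [15, 16]. An unbiased gradient needs the exact weight of every edge, and Lemma 2 provides it.

The second estimator is a discrete counterpart of sparse Jacobian compression [17]. It uses the noise stability of functions of low sensitivity [18] and coded tests from sparse recovery [19]. The lower bound counts bits, as in distributed estimation [21].

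Section 2 gives the assumptions and a reduction to a finite horizon. Section 3 constructs the estimators, and Section 4 establishes optimality. Section 5 treats kernels given by neural networks. Proofs are in Section 6.

## 2 Preliminaries

### 2.1 Construction of coupled Markov chains

The simulator is a map $\phi$ such that $\phi(x,U)$ has law $P(\theta_0,x,\cdot)$ when $U\sim\nu$. Fix a state $z$ and set
$$X_0=z,\qquad X_t=\phi(X_{t-1},U_t),$$
with $U_1,U_2,\dots$ independent of law $\nu$. Two chains are coupled by giving them the same inputs. Their meeting time from states $x,y$ is $\tau_{x,y}$.

*Work* is the number of applications of $\phi$. A *run* is a simulation of $L$ steps from $z$.

### 2.2 Notation and assumptions

The norm $|\cdot|$ is Euclidean, and the variance of a vector is the trace of its covariance. The letters $c,C$ denote positive absolute constants.

Throughout, $0\le f\le1$ and $P(\theta,x,dy)=p(\theta,x,y)P(\theta_0,x,dy)$. The oracle returns the score $s(x,y)=\nabla_\theta p(\theta_0,x,y)$.

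**Assumption 1.** For every $x$, $\int s(x,y)P(\theta_0,x,dy)=0$. Also $\sup_t\mathbb E|s(X_{t-1},X_t)|^4\le G^4<\infty$, and
$$\nabla\gamma(\theta_0)=\sum_{k\ge1}\mathbb E_{\pi(\theta_0)}[s(X_0,X_1)f(X_k)].\tag{2.1}$$

**Assumption 2.** There are $C_0\ge1$, $\rho\in(0,1)$ and a function $V\ge1$ such that
$$\mathbb P(\tau_{x,y}>t)\le C_0(V(x)+V(y))\rho^t,\qquad \bar V:=\sup_t\mathbb EV(X_t)<\infty.$$

Equation (2.1) is the formula of Rhee and Glynn [5, Theorem 4.1] on which [1] is based, written with the fundamental solution of Poisson's equation. It holds for finite irreducible aperiodic chains with continuously differentiable densities [22]. Assumption 2 is the coupling condition of [1], together with a consequence of their drift condition.

Let $q(t)$ be the supremum of the probability of not meeting within $t$ steps. The supremum is over random starting pairs, independent of the later inputs, in which each coordinate has the law of some $X_i$. Then $q(t)\le2C_0\bar V\rho^t$.

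A horizon $L=2^J\ge2$ is **admissible** if
$$q(\ell/2)\le\ell^{-15}\qquad\text{for }\ell=L,2L,4L,\dots$$
It suffices that $2C_0\bar V\rho^{L/2}\le L^{-15}$, as one sees by raising this inequality to the power $\ell/L$. Hence some admissible $L$ is $O\big((1-\rho)^{-1}\log(2C_0\bar V/(1-\rho))\big)$.

### 2.3 Reduction to a finite horizon

For an input sequence $u=(u_1,\dots,u_L)$, write
$$F(u)=f(X_L(u)),\qquad s_t(u)=s(X_{t-1}(u),X_t(u)).$$
Let $U,U'$ be independent with law $\nu^L$. For $S\subseteq[L]=\{1,\dots,L\}$, obtain $U^S$ from $U$ by substituting $U'_t$ for $U_t$ at each $t\in S$. Write $U^t=U^{\{t\}}$. Define
$$\sigma_t=\tfrac12\big(s_t(U)-s_t(U^t)\big),\qquad \Psi_L=\sum_{t=1}^L\sigma_t\big(F(U)-F(U^t)\big).$$
We call $\Psi_L$ the *full phantom estimator*. Computed directly, it takes $L+1$ runs.

The pair $(U,U^t)$ is exchangeable, and $s_t(U)$ has mean zero given all variables other than $U_t$. So the $t$-th term of $\Psi_L$ has mean $\mathbb E[s_t(U)F(U)]$, and
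$$a_L:=\mathbb E\Psi_L=\mathbb E[M_LF(U)],\qquad M_L=\sum_{t=1}^Ls_t(U).$$

The *score-sum estimator* $M_L(F(U)-\frac12)$ also has mean $a_L$. It is the analogue of the leading term in [1]. Its second moment satisfies
$$\mathbb E\big|M_L(F(U)-\tfrac12)\big|^2\le\tfrac14\sum_t\mathbb E|s_t(U)|^2=\tfrac12\sum_t\mathbb E|\sigma_t|^2,\tag{2.2}$$
with equality when $f$ is an indicator.

**Proposition 1.** *Under Assumptions 1 and 2, for every $L=2^J\ge2$ there is a square integrable vector $BC_L$ with $\mathbb E\,BC_L=\nabla\gamma(\theta_0)-a_L$. It can be generated with $O(1)$ expected work and oracle calls. If $L$ is admissible, then $\mathbb E|BC_L|^2\le22G^2/L^2$.*

The proof is in Section 6.1. Below, $BC_L$ is always generated independently of everything else.

## 3 Unbiased Derivative Estimators

### 3.1 Derivative estimator with the bisection approach

We first make the output binary. Let $\xi$ be uniform on $(0,1)$ and put $Y(u)=\mathbf 1\{F(u)>\xi\}$. Time $t$ is *pivotal* if $Y(U^t)\ne Y(U)$. Let $N$ be the number of pivotal times. Then
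$$K:=\mathbb EN=\sum_{t=1}^L\mathbb E|F(U)-F(U^t)|.$$
Also define
$$\Lambda=\sup_{|v|=1}\sum_t\langle v,\sigma_t\rangle^2,\qquad A=\sup_{|v|=1}\sum_{t\text{ pivotal}}|\langle v,\sigma_t\rangle|.$$
Thus $\Lambda$ is the largest eigenvalue of the empirical Fisher matrix $\sum_t\sigma_t\sigma_t^\top$, whose trace appears in (2.2). The variable $A$ is the largest norm of a signed sum of the pivotal $\sigma_t$. It satisfies
$$A^2\le\Lambda N,\qquad A\le N\max_t|\sigma_t|.\tag{3.1}$$

Consider the random walk on input sequences that, at each step, resamples one uniformly chosen coordinate from $\nu$. It is reversible with respect to $\nu^L$. Generating the walk needs no simulation, and evaluating $Y$ at any one of its points takes one run. A step from $u$ to $u'$ at coordinate $t$ has weight
$$w(u,u',t)=\tfrac12\big(s_t(u)-s_t(u')\big)\big(Y(u)-Y(u')\big).$$

Say that a walk *crosses* if $Y$ differs at its two ends. If a walk of $2^k$ steps crosses, then exactly one of its halves crosses. So $k$ bisections *find* a single crossing step.

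Bisection alone is biased, because crossings can cancel in pairs. The following scheme restores exactly what is lost.

**Algorithm.** Independently for each level $k=0,\dots,J$:

1. Draw $\xi$ and a starting point $u\sim\nu^L$.
2. If $k<J$, draw a trial walk of $2^k$ steps from $u$. If it does not cross, set $Z_k=0$ and end this level.
3. Draw $L/2^k$ new independent walks of $2^k$ steps from $u$. Bisect each one that crosses, and let $Z_k$ be the sum of the weights of the steps found.

Return $H_{\rm bis}=\sum_{k=0}^JZ_k+BC_L$.

**Lemma 2.** *Let $\psi(u,u',t)$ be an integrable function of a step, possibly depending on $\xi$. Suppose that it is symmetric in $u,u'$ and vanishes when $Y(u)=Y(u')$. Then*
$$\mathbb E\sum_{\text{steps found}}\psi=\mathbb E\sum_{t=1}^L\psi(U,U^t,t).$$

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $L=2^J$ be admissible. Then $H_{\rm bis}$ is unbiased for $\nabla\gamma(\theta_0)$. Apart from $BC_L$, it uses on average at most $2(J+1)+2JK$ runs and $2K$ oracle calls. Moreover,*
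$$\operatorname{Var}H_{\rm bis}\le(J+1)\,\mathbb EA^2+22G^2/L^2.\tag{3.2}$$
*If $\Lambda\le\lambda$ almost surely, then also*
$$\operatorname{Var}H_{\rm bis}\le2\lambda K+22G^2/L^2.\tag{3.3}$$

The proofs are in Sections 6.2 and 6.3.

Suppose that $|s|\le G$ and $\mathbb EN^2=O(1)$. By (3.1) and (3.2), the work-variance product is then $O(G^2L\log^2L)$, for any number of parameters. For an indicator $f$ with $\mathbb E|s_t|^2$ of order $G^2$, the score-sum estimator has product of order $G^2L^2$.

### 3.2 Derivative estimator with the pooling approach

In a large system, many transitions may affect a spatial average although few affect any given site. Suppose that
$$f=\sum_{i=1}^nf_i,\qquad f_i\ge0,\qquad\sum_i\sup f_i\le1,\tag{3.4}$$
and that a run reveals every $F_i(u)=f_i(X_L(u))$. Let
$$N_i=\#\{t:F_i(U^t)\ne F_i(U)\}.$$
We now let the same runs serve all components.

We use the following fact [20]. There is an absolute $\epsilon_0\in(0,1)$ such that $[L]$ has a binary code of length $h=O(\log L)$ that can be encoded, and decoded from up to $\epsilon_0h$ errors, in time polynomial in $h$. Let $D_j$ be the set of times whose codeword has a 1 in position $j$.

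**Algorithm.** Fix an integer $\Delta\ge1$. Put $B=\lceil16\Delta/\epsilon_0\rceil$ and $R=\lceil88\log(nL)\rceil$. Draw $U,U'$ and run $U$.

1. In each of $R$ independent rounds, place the times $1,\dots,L$ independently and uniformly into $B$ buckets. For each bucket $S$, run $U^S$ and $U^{S\cap D_j}$ for $j=1,\dots,h$.
2. For each $i$ and each bucket $S$ of each round, decode the word $\big(\mathbf 1\{F_i(U^{S\cap D_j})\ne F_i(U)\}\big)_{j\le h}$. If the decoder returns $t$, declare $(i,t)$ a candidate.
3. For a candidate $(i,t)$, let $\hat F_i(t)$ be a most frequent value of $F_i(U^S)$ among the $R$ buckets containing $t$. For all other pairs, let $\hat F_i(t)=F_i(U)$.

Put $\hat\Psi=\sum_{i,t}\sigma_t(F_i(U)-\hat F_i(t))$, a sum to which only candidates contribute. With an independent $\chi\sim\mathrm{Bernoulli}(1/L)$, return
$$H_{\rm pool}=\hat\Psi+L\chi(\Psi_L-\hat\Psi)+BC_L.$$
The vector $\Psi_L$ is computed only when $\chi=1$.

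**Theorem 4.** *Let Assumptions 1 and 2 and (3.4) hold, and let $L$ be admissible. For every $\Delta$, the estimator $H_{\rm pool}$ is unbiased for $\nabla\gamma(\theta_0)$ and has expected work $O(\Delta L\log L\log(nL))$. If*
$$\mathbb P\big(\max_iN_i>\Delta\big)\le(nL)^{-14},\tag{3.5}$$
*then*
$$\operatorname{Var}H_{\rm pool}\le\operatorname{Var}\Psi_L+CG^2/L^2.$$

The proof is in Section 6.4. Which transitions affect which components may be unknown, and may change from one trajectory to the next. Decoding and voting take $n\Delta\,\mathrm{polylog}(nL)$ operations.

## 4 Efficiency Analysis and Parameter Selection

We compare $H_{\rm bis}$ with all *simulation estimators*. Such an estimator may apply $\phi$, with any input it chooses, to $z$ or to any state it has already generated. It may evaluate $f$ only at these states. It may be adaptive and randomized, and it has free and unlimited access to the kernels $P(\theta)$ and their derivatives.

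Let $\mathcal C(L,\kappa,\lambda)$ be the class of models satisfying Assumptions 1 and 2 for which $L$ is admissible, $K\le\kappa$, $G^2\le\lambda$, and $\Lambda\le\lambda$ almost surely. Define
$$\mathcal I(L,\kappa,\lambda)=\inf\Big(\sup_{\mathcal C}\mathbb E[\text{work}]\Big)\Big(\sup_{\mathcal C}\operatorname{Var}\Big).$$
The infimum is over simulation estimators that are unbiased throughout the class and have both suprema finite.

**Theorem 5.** *Let $L\ge1024$ be a power of two and let $\kappa\ge3$. Then*
$$\mathcal I(L,\kappa,\lambda)\le C\lambda L\min\{\kappa^2\log L,\;L\}.$$
*If also $\kappa\le\sqrt L/10$, then*
$$\mathcal I(L,\kappa,\lambda)\ge c\,\lambda\kappa^2L\log(L/\kappa^2).$$

The proof is in Section 6.5.

For fixed $\epsilon>0$ and large $L$, the bounds match when $3\le\kappa\le L^{1/2-\epsilon}$, up to a factor depending on $\epsilon$. In this range $H_{\rm bis}$ is optimal, including its logarithm. Since the classes increase with $\kappa$, the order is $\lambda L^2$ for all $\kappa\ge\sqrt L/10$, and the score-sum estimator plus $BC_L$ attains it. Between the two ranges, the bounds differ by at most a logarithm.

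**Choice of $L$.** By Proposition 1, both estimators remain unbiased with finite variance for every power of two $L\ge2$. Admissibility serves only to make the correction small.

**Choice of $\Delta$.** Too small a value can increase the variance of $H_{\rm pool}$, but it cannot introduce bias. The estimator $H_{\rm bis}$ has no such parameter.

## 5 Transition Kernels Represented by Neural Networks

Consider $n\ge2$ spins with values $\pm1$. An input consists of a uniform site $i$ and a uniform number in $(0,1)$. Spin $i$ is set to $+1$ if the number is at most $p_i(\theta,x)$, and to $-1$ otherwise.

The probability $p_i(\theta,x)\in(0,1)$ is continuously differentiable in $\theta$ and may be computed by a network. The state also records the last updated site, so the score is the gradient of the logarithm of $p_i$ or of $1-p_i$. We assume $|s|\le G$. The chain is finite, irreducible and aperiodic, so Assumption 1 holds.

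### 5.1 Policies that observe the whole system

Let $C_{ij}$ be the largest change in $p_i(\theta_0,\cdot)$ caused by flipping spin $j$. For a function $f$ of the spins, let $\omega_j$ be the largest change in $f$ caused by that flip.

**Corollary 6.** *Suppose that $\max_i\sum_jC_{ij}\le\alpha<1$ and $\sum_j\omega_j\le\omega$. Then Assumption 2 holds, some $L$ of order $n\log n$ is admissible, and $K\le2\omega/(1-\alpha)$.*

*Suppose further that $\theta\in\mathbb R^n$ and that $p_i$ depends on $\theta$ only through $\theta_i$. Then $H_{\rm bis}$ has expected work $O(n\log^2n)$ and variance $O(G^2\log^2n)$. The constants depend only on $\alpha$ and $\omega$.*

The interactions may be dense, and the variance is summed over all $n$ partial derivatives. For an indicator $f$ with $\mathbb E|s_t|^2$ of order $G^2$, the second moment (2.2) has order $G^2n\log n$.

### 5.2 Ising model control

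**Corollary 7.** *Let the sites form a box in $\mathbb Z^2$, and let $p_i$ depend only on the spins within graph distance one of $i$. Let $f$ be the fraction of positive spins. Suppose that Assumption 2 holds and that $L=nT$ is admissible, with $T\ge1$.*

*Put $r=\lceil C(T+\log L)\rceil$ with $C$ sufficiently large, and take $\Delta=18r^3$. For any number of parameters, shared among sites or not, $H_{\rm pool}$ then has expected work $O(nr^6)$ and variance $O(G^2r^{11}/n)$.*

Both corollaries are proved in Section 6.6. We have not optimized the exponents. When $T$ is polylogarithmic in $n$, the work-variance product is $G^2\,\mathrm{polylog}\,n$. The estimator is never told the neighborhood structure.

The control problem in [1] is the Ising model at inverse temperature $\beta$ with a field $h^\theta$ computed by a network. There one can take $G=2\beta\max_i|\nabla_\theta h^{\theta_0}(i)|$, and $C_{ij}\le\tanh\beta$ for neighbors. So if $4\tanh\beta<1$, Corollary 6 gives $T=O(\log n)$ for every field. The work-variance bound in [1] contains the expected meeting time of the whole lattice as a factor, and therefore grows at least linearly in $n$.

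## 6 Proofs

### 6.1 Proof of Proposition 1

We first show that $a_\ell\to\nabla\gamma(\theta_0)$. The laws of $X_t$ and $X_{t+i}$ are within $q(t)$ in total variation. They therefore converge to an invariant law, which is $\pi(\theta_0)$. Write
$$a_\ell=\sum_{k=0}^{\ell-1}\mathbb E[s(X_{\ell-k-1},X_{\ell-k})f(X_\ell)].$$
The $k$-th term is the mean of a phantom term that vanishes if two chains meet within $k$ steps. Its norm is thus at most $Gq(k)^{1/2}$, which is summable.

For fixed $k$, convergence in total variation and the fourth moment bound show that this term tends to $\mathbb E_{\pi(\theta_0)}[s(X_0,X_1)f(X_{k+1})]$. By dominated convergence, $a_\ell$ tends to the series in (2.1).

For $\ell\in\{L,2L,\dots\}$, let $\Gamma_\ell=\Psi_{2\ell}-\Psi_\ell$. Here the shorter simulation starts from $z$ at time $\ell$ and uses the last $\ell$ input pairs of the longer one. Then $\Gamma_\ell=0$ if both of the following hold:

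- the two unperturbed chains agree at time $3\ell/2$;
- every phantom created by time $3\ell/2$ agrees with its own unperturbed chain at time $2\ell$.

These are $2\ell+1$ meeting events, and each fails with probability at most $q(\ell/2)$. Also $\|\Gamma_\ell\|_4\le3\ell G$. The Cauchy–Schwarz inequality gives
$$\mathbb E|\Gamma_\ell|^2\le9\ell^2G^2\big(3\ell\,q(\ell/2)\big)^{1/2}.$$

Select level $\ell$ with probability $\ell^{-3}$ and return $BC_L=\ell^3\Gamma_\ell$. With the remaining probability, return zero. The expected cost is $O(\sum_\ell\ell^2\ell^{-3})=O(1)$.

The second moment $\sum_\ell\ell^3\mathbb E|\Gamma_\ell|^2$ is finite because $q$ decays geometrically. The mean telescopes to $\nabla\gamma(\theta_0)-a_L$. For admissible $L$, the second moment is at most $16G^2\sum_\ell\ell^{-2}\le22G^2/L^2$. ∎

### 6.2 Proof of Lemma 2

For a walk $W$ of dyadic length, let $\psi[W]$ be the value of $\psi$ at the step found by bisection, or zero if $W$ does not cross. Reversing $W$ does not change $\psi[W]$. Put
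$$b_k=L2^{-k}\,\mathbb E\psi[W],$$
where $W$ is a stationary walk of $2^k$ steps. Then $b_0$ is the right side of the lemma.

By reversibility, a stationary walk of $2^{k+1}$ steps, viewed from its midpoint $u$, consists of two conditionally independent walks $W,W'$ of $2^k$ steps from $u$. The long walk crosses precisely when one of these crosses and the other does not. Its value is therefore
$$\psi[W]\,\mathbf 1\{W'\text{ does not cross}\}+\psi[W']\,\mathbf 1\{W\text{ does not cross}\}.$$
Let $r_k$ be the probability, given $(\xi,u)$, that $W'$ crosses. Taking expectations gives $b_{k+1}=L2^{-k}\,\mathbb E[(1-r_k)\psi[W]]$. Hence
$$b_k-b_{k+1}=L2^{-k}\,\mathbb E[r_k\psi[W]].$$
This is the expected contribution of level $k<J$, with the trial walk in the role of $W'$. Level $J$ contributes $b_J$. The contributions sum to $b_0$. ∎

### 6.3 Proof of Theorem 3

**Unbiasedness.** Apply Lemma 2 with $\psi=w$. Averaging $Y(u)$ over $\xi$ gives $F(u)$, so $\mathbb E\sum_kZ_k=a_L$. Proposition 1 completes the argument.

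**Work.** Apply Lemma 2 to the indicator of a crossing step. The expected number of steps found is $K$. Each takes at most $J$ bisection runs and two oracle calls.

Each level begins with two runs. At a level $k<J$, the trial walk crosses with probability at most $2^kK/L$, by a union bound over its stationary steps. The $L/2^k$ further endpoints therefore cost at most $K$ runs on average. The total is at most $2(J+1)+2JK$ runs.

**Variance.** The levels are independent, so it suffices to bound $\sum_k\mathbb E|Z_k|^2$. Put $m_k=L/2^k$ and $\mu_k=\mathbb E[w[W]\mid\xi,u]$, where $W$ is a walk of $2^k$ steps from $u$.

Expand each square and apply Lemma 2 with $\psi=|w|^2$ to the diagonal terms. Since $m_J=1$,
$$\sum_k\mathbb E|Z_k|^2\le\mathbb E\sum_{t\text{ pivotal}}|\sigma_t|^2+\sum_{k<J}\mathbb E\big[r_km_k^2|\mu_k|^2\big].\tag{6.1}$$

*Proof of (3.2).* The sum $\sum_{t\text{ pivotal}}|\sigma_t|^2$ is the average squared norm of the signed sums of the pivotal $\sigma_t$. So it is at most $A^2$.

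Fix $\xi$. Let $Q$ be the kernel of the walk, and let $\bar A(u)=\mathbb E[A\mid\xi,U=u]$. For a unit vector $v$, one step from $u$ satisfies $\mathbb E|\langle v,w\rangle|\le\bar A(u)/L$. Bound the step found by the sum over all steps of the walk, and then take the supremum over $v$. This gives
$$m_k|\mu_k|\le2^{-k}\sum_{j=0}^{2^k-1}Q^j\bar A(u).$$
The operator $Q$ is a contraction on $L^2(\nu^L)$. Thus each of the last $J$ terms of (6.1) is at most $\mathbb EA^2$.

*Proof of (3.3).* Since $|\sigma_t|^2\le\Lambda\le\lambda$, the first term of (6.1) is at most $\lambda K$.

Write $\sigma$ for half the score difference along a step. For a unit vector $v$,
$$|\langle v,w[W]\rangle|\le\mathbf 1\{W\text{ crosses}\}\Big(\sum_{\text{steps of }W}\langle v,\sigma\rangle^2\Big)^{1/2}.$$
Given its starting point, each step has $\mathbb E\langle v,\sigma\rangle^2\le\lambda/L$. The Cauchy–Schwarz inequality now gives $|\mu_k|^2\le r_k\lambda/m_k$.

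The last sum in (6.1) is therefore at most $\lambda\sum_{k<J}\mathbb E[m_kr_k^2]$. But $\mathbb E[m_kr_k^2]$ is the expected number of steps found at level $k$, so this sum is at most $\lambda K$.

Adding the variance of $BC_L$ proves both bounds. ∎

### 6.4 Proof of Theorem 4

We have
$$H_{\rm pool}=\Psi_L+(L\chi-1)(\Psi_L-\hat\Psi)+BC_L.$$
The middle term has mean zero given everything except $\chi$. So $H_{\rm pool}$ is unbiased, and the three terms are uncorrelated.

The tests take $1+RB(h+1)$ runs. Computing all $\sigma_t$ takes $L$ further transitions. Computing $\Psi_L$ when $\chi=1$ takes one run on average. This proves the work bound.

By (3.4), $|\Psi_L-\hat\Psi|\le\sum_t|\sigma_t|$, which has fourth moment at most $L^4G^4$. Hence the middle term has second moment at most
$$L^3G^2\,\mathbb P(\hat\Psi\ne\Psi_L)^{1/2}.$$
It remains to show that $\mathbb P(\hat\Psi\ne\Psi_L)\le CL^{-10}$.

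**Calm sets.** Put $g_i(S)=F_i(U^S)$. Call $S$ *calm* if, for each $i$, at most $\Delta$ times $t$ satisfy $g_i(S\triangle\{t\})\ne g_i(S)$. Exchanging $U_t$ and $U'_t$ for $t\in S$ preserves the law of $(U,U')$. By (3.5), a fixed set therefore fails to be calm with probability at most $(nL)^{-14}$.

Fix a round, a time $t$ with bucket $S$, and a set $D\in\{[L],D_1,\dots,D_h\}$. Form a path of sets from $\{t\}\cap D$ to $S\cap D$ by adding the missing elements in uniformly random order. These orders are drawn independently across rounds and are used only in the proof.

All these paths together contain at most $R(h+1)L^2$ sets, and they are independent of $(U,U')$. So all these sets are calm, except with probability at most
$$R(h+1)L^2(nL)^{-14}\le CL^{-10}.$$

**Good rounds.** Now condition on $(U,U')$. Each time other than $t$ lies in $S$ independently with probability $1/B$. The path can thus be generated by giving these times independent exponential clocks of rate one, and stopping at time $-\log(1-1/B)\le2/B$.

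While the current set is calm, $g_i$ changes at rate at most $\Delta$. Let $E_D$ be the event that $g_i$ changes on a step of the path that leaves a calm set. Then
$$\mathbb P(E_D\mid U,U')\le2\Delta/B\le\epsilon_0/8.$$

Call the round *good for $(i,t)$* if $E_{[L]}$ does not occur and at most $\epsilon_0h$ of the events $E_{D_j}$ occur. By Markov's inequality, a round is good with conditional probability at least $3/4$.

The rounds are conditionally independent. By Hoeffding's inequality, every pair $(i,t)$ has a strict majority of good rounds, except with probability at most $nLe^{-R/8}\le L^{-10}$.

**Recovery.** Suppose that neither exception occurs. In each good round $g_i(S)=g_i(\{t\})$, so every candidate receives its correct value.

If $g_i(\{t\})\ne g_i(\varnothing)$, then in a good round the word from the bucket of $t$ differs from the codeword of $t$ in at most $\epsilon_0h$ positions. So $(i,t)$ is a candidate. Thus $\hat F_i(t)=F_i(U^t)$ for all pairs, and $\hat\Psi=\Psi_L$. ∎

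### 6.5 Proof of Theorem 5

The bound $C\lambda\kappa^2L\log L$ follows from Theorem 3. The bound $C\lambda L^2$ follows from (2.2) and Proposition 1.

For the lower bound, rescaling $\theta$ lets us assume $\lambda=10$. Put $n=\lfloor(L-2)/10\rfloor$, so that $5n+1\le L/2$, $L\le10(n+1)$ and $n\ge L/11$. Let $k$ be the largest odd integer not exceeding $\kappa^2$, and let $m=\lfloor n/k\rfloor$. Then
$$k\ge\kappa^2/2,\qquad m\ge8,\qquad\log m\ge\tfrac25\log(L/\kappa^2).\tag{6.2}$$

**The chain.** An input is a uniform label $y_t\in[0,1]$ and an independent fair bit $b_t\in\{-1,1\}$. The state lists the last $5n+1$ inputs. The initial state has all labels zero.

Call $t$ a *marker* if $y_t>y_i$ whenever $0<|i-t|\le n$. Two markers are more than $n$ apart. The *block* of a marker $t$ consists of the times $t+n+1,\dots,t+2n$.

For $\theta\in(-1,1)^n$, the $j$-th bit of a block equals $+1$ with probability $(1+\theta_j)/2$. All other bits stay fair, and the labels stay uniform. Take $\theta_0=0$.

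The score is $\pm e_j$ at the $j$-th position of a block and zero elsewhere. Each position occurs at most ten times in a run. So we may take $G=1$, and $\Lambda\le10$.

Coupled chains meet within $5n+1$ steps, so Assumption 2 holds and $L$ is admissible. For every $\theta$, the chain is exactly stationary after $9n$ steps. Hence $\nabla\gamma(0)=a_\ell$ for all large $\ell$, and the limit computed in Section 6.1 gives (2.1).

**The performance function.** Divide $[0,1]$ into $h$ cells that are equally likely for the label of a marker. Fix $k$ disjoint groups of $m$ positions in $[n]$. For each cell $\zeta$, select one position from each group, and let $w_\zeta\in\{0,1\}^n$ indicate the selection. These selections are the only unknowns.

Suppose that $t$ is a marker with label in cell $\zeta$. At the times $t+3n+1,\dots,t+4n$, let $f$ equal one if most of the bits that $w_\zeta$ selects in its block are positive. In all other cases let $f=0$. This defines a function of the state.

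A given bit is decisive for a majority of $k$ fair bits with probability
$$p_k=\binom{k-1}{(k-1)/2}2^{1-k}\in\big[(2k)^{-1/2},\,k^{-1/2}\big].$$
Markers have density $1/(2n+1)$. Therefore
$$\nabla\gamma(0)=\alpha_k\bar w,\qquad\bar w=\frac1h\sum_\zeta w_\zeta,\qquad\alpha_k=\frac{np_k}{2(2n+1)},\qquad\alpha_k^2\ge\frac1{72k}.$$

Next we check that $K\le\kappa$. There are $n$ times that could be the marker determining $f(X_L)$. Resampling input $t$ can change $f(X_L)$ in only three ways.

- One of these $n$ times, different from $t$, gains or loses marker status. Summed over $t$, the probability is at most $n\cdot2n\cdot\frac2{(2n+1)(2n+2)}\le1$.
- The time $t$ is one of them and is a marker before or after resampling. This contributes at most $2n/(2n+1)\le1$.
- A decisive selected bit changes. This contributes at most $\frac12\cdot k\cdot\frac{p_k}2\le\frac{\sqrt k}4$.

So $K\le2+\kappa/4\le\kappa$, and every choice of $h$ and $(w_\zeta)$ gives a model in the class.

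**Each informative bit costs $n$ transitions.** Take an estimator that is unbiased on the class, with expected work at most $\mathsf W$ and variance at most $\mathsf V$. Its simulations form a tree, with one new node for each application of $\phi$.

A *query node* is a node that completes the block of a marker on its own branch. Each query node determines one majority bit. An evaluation of $f$ is either known in advance to be zero, or reveals the bit of a query node more than $n$ generations above it.

When a query node's bit is first revealed, charge to it the $n$ nodes that follow it on the revealing branch. No node is charged twice, since otherwise one branch would contain two markers less than $n$ apart. The expected number of bits revealed is therefore at most $\mathsf W/n$.

**The information bound.** Choose all $hk$ selected positions independently and uniformly. Let $\Pi$ consist of the estimator's own randomness and the bits revealed.

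Given that randomness, the possible complete strings of revealed bits form a prefix-free code. So the mutual information between $\Pi$ and the selections is at most $(\mathsf W/n)\log2$.

Let $\eta_{\zeta,j}$ be the posterior law of the selection for cell $\zeta$ in group $j$, and let $\bar\eta$ be uniform on $m$ points. Since the selections are independent,
$$\sum_{\zeta,j}\mathbb E\,\mathrm{KL}(\eta_{\zeta,j}\,\|\,\bar\eta)\le(\mathsf W/n)\log2.$$

Taylor's formula gives
$$\frac{x\log(mx)-x+1/m}{(x-1/m)^2}=\int_0^1\frac{(1-t)\,dt}{(1-t)/m+tx}.$$
This decreases in $x$. At $x=1$ it is at least $\log m-1\ge\frac14\log m$. Summing over coordinates yields $\mathrm{KL}(\eta\|\bar\eta)\ge\frac14(\log m)|\eta-\bar\eta|^2$ for every probability vector $\eta$.

Each revealed bit constrains only one $w_\zeta$, so the $w_\zeta$ remain independent given $\Pi$. The law of total variance now gives
$$\mathbb E\big|\mathbb E[\bar w\mid\Pi]-\mathbb E\bar w\big|^2=\frac1{h^2}\sum_{\zeta,j}\mathbb E|\eta_{\zeta,j}-\bar\eta|^2\le\frac{4\mathsf W}{h^2n\log_2m}.\tag{6.3}$$

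**Conclusion.** Let $\hat w$ be the estimator divided by $\alpha_k$. It is a function of $\Pi$, and its mean given the selections is $\bar w$. Hence
$$\frac{k(1-1/m)}h=\operatorname{Var}\bar w=\mathbb E\big\langle\hat w-\mathbb E\bar w,\ \mathbb E[\bar w\mid\Pi]-\mathbb E\bar w\big\rangle.$$
By the Cauchy–Schwarz inequality and (6.3),
$$\frac{k^2}4\le\Big(\frac{\mathsf V}{\alpha_k^2}+\frac kh\Big)\frac{4\mathsf W}{n\log_2m}.$$
Letting $h\to\infty$ gives $\mathsf{WV}\ge kn\log_2m/1152$. Together with (6.2), this proves the lower bound. ∎

### 6.6 Proofs of Corollaries 6 and 7

**Corollary 6.** Under common inputs, let $\delta_i$ be the probability that two chains disagree at spin $i$. After one step it is at most
$$(1-1/n)\delta_i+n^{-1}\sum_jC_{ij}\delta_j.$$
So $\max_i\delta_i$ contracts by the factor $\rho=1-(1-\alpha)/n$, and $\mathbb P(\tau_{x,y}>t)\le n\rho^t$. This gives Assumption 2 and an admissible $L$ of order $n\log n$.

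Immediately after one input is resampled, each spin disagrees with probability at most $2/n$. Hence
$$K\le\omega\sum_{j\ge0}\frac2n\rho^j=\frac{2\omega}{1-\alpha}.$$

With one parameter per site, each score is a multiple of the coordinate vector of the updated site. Thus $\Lambda$ is at most $G^2$ times the largest number of visits to a site in $U$ or in $U'$. By a binomial tail bound, this number is $O(\log n)$ except with probability $L^{-2}$.

Always $\Lambda N\le G^2L^2$. So (3.1) gives $\mathbb EA^2=O(G^2\log n)$, and Theorem 3 applies. ∎

**Corollary 7.** Take $f_i(x)=\mathbf 1\{x_i=1\}/n$. Call an input sequence *regular* if there are no times $t_1<\dots<t_r$ whose consecutive sites are within distance one. A sequence with law $\nu^L$ is irregular with probability at most
$$\binom Lr n\,5^{r-1}n^{-r}\le n(5eT/r)^r\le L^{-30},$$
if the constant defining $r$ is large enough. A regular sequence visits each site fewer than $r$ times.

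Suppose that two sequences differ only at time $t$ and that one of them is regular. A disagreement can spread only along successive updates at sites within distance one of each other. So at all times, the spins of the two trajectories differ only within distance $r$ of the two sites chosen at time $t$.

Consequently, if $U$ and $U'$ are regular, then $N_i\le2r(2r+1)^2\le18r^3$ for all $i$. Since $n\le L$, condition (3.5) holds. Theorem 4 gives expected work $O(nTr^3\log^2L)=O(nr^6)$.

To bound $\operatorname{Var}\Psi_L$, replace one pair $(U_{t_0},U'_{t_0})$ by an independent copy, and call the new base sequence $\tilde U$. Except with probability $(L+3)L^{-30}$, the sequences $U$, $\tilde U$, $U'$ and all $U^t$ are regular. On this event, every term of $\Psi_L$ has norm $O(Gr^2/n)$, both before and after the replacement.

Now let $t\ne t_0$, and suppose that the sites of $U_t$ and $U'_t$ are both more than $2r+1$ from those of $U_{t_0}$ and $\tilde U_{t_0}$. Then the $t$-th term is unchanged. Indeed, the replacement does not affect its scores or the final spins within distance $r$ of its two sites, and all other spins contribute zero to this term.

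Only $O(r^3)$ values of $t$ remain. So $\Psi_L$ changes by $O(Gr^5/n)$ on this event, and it always changes by at most $2LG$. The Efron–Stein inequality gives
$$\operatorname{Var}\Psi_L\le CL\big(G^2r^{10}/n^2+G^2L^{-27}\big)=O(G^2r^{11}/n).$$
Theorem 4 completes the proof. ∎
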